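\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\V{\mathbb{V}}
\def\LL{\mathbb{L}}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\E{\mathbb{E}}
\def\UU{\mathbb{U}}
\def\A{\mathrm{A}}
\def\B{\mathrm{B}}
\def\D{\mathrm{D}}
\def\G{\mathrm{G}}
\def\U{\mathrm{U}}
\def\W{\mathrm{W}}
\def\rL{\mathrm{L}}
\def\rC{\mathrm{C}}
\def\rR{\mathrm{R}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bz{\mathbf{z}}
\def\bp{\mathbf{p}}
\def\bff{\mathbf{f}}
\def\bg{\mathbf{g}}
\def\dd{\,\mathrm{d}}

\begin{document}

\title[First order conditions for the 2D CBF equations]{A short proof of the first order optimality conditions for the two dimensional convective Brinkman-Forchheimer equations with $r=1,2,3$}
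\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the distributed control of weak solutions of
$$\partial_t\bu-\mu\Delta\bu+(\bu\cdot\nabla)\bu+\alpha\bu+\beta|\bu|^{r-1}\bu+\nabla\pi=\bff+\D\U,\quad \nabla\cdot\bu=0,$$
in a smooth bounded planar domain, for $r=1,2,3$. The cost consists of tracking terms, the enstrophy and a convex, lower semi-continuous function $h$ of the control. Mohan proved that at an optimal pair the adjoint system has a unique weak solution $\bp$, and that $-\D^*\bp(t)\in\partial h(\U^*(t))$ for almost every $t$. Given the solvability of the state equation, we derive this theorem from one energy estimate, the Hahn-Banach theorem and an algebraic identity for the increment of the cost. The proof uses no Galerkin scheme, does not solve the linearized system and does not differentiate the control-to-state map. It treats the three exponents together and needs no growth condition on $h$.
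\end{abstract}

\keywords{Convective Brinkman-Forchheimer equations, Pontryagin's principle, adjoint system}
\subjclass[2020]{49K20, 35Q35, 76D55}
\maketitle

\section{Introduction}\label{sec1}

The convective Brinkman-Forchheimer (CBF) equations model flow in a porous medium by adding a linear and a nonlinear drag to the Navier-Stokes equations. Let $\mathcal{O}\subset\R^2$ be a smooth bounded domain, $T>0$ and $Q=(0,T)\times\mathcal{O}$. The controlled system for the velocity $\bu$ and the pressure $\pi$ reads
\begin{equation}\label{cbf}
\left\{
\begin{aligned}
\partial_t\bu-\mu\Delta\bu+(\bu\cdot\nabla)\bu+\alpha\bu+\beta|\bu|^{r-1}\bu+\nabla\pi&=\bff+\D\U&&\text{in }Q,\\
\nabla\cdot\bu&=0&&\text{in }Q,\\
\bu&=\mathbf{0}&&\text{on }(0,T)\times\partial\mathcal{O},\\
\bu(0)&=\bu_0&&\text{in }\mathcal{O}.
\end{aligned}
\right.
\end{equation}
Here $\mu,\alpha,\beta>0$, the force $\bff$ is given, and the control $\U$ acts through a bounded linear operator $\D$. Throughout the paper, $r\in\{1,2,3\}$.

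Weak solutions of the planar Navier-Stokes equations with absorption exist globally and are unique by the work of Antontsev and de Oliveira \cite{AO}; see also \cite{GM}. Optimality conditions for Navier-Stokes flows have been studied for a long time, for instance by Abergel and Temam \cite{AT}. For \eqref{cbf} they were obtained by Mohan \cite{M}. His main theorem \cite[Theorem 4.1]{M} says that the adjoint system at an optimal pair is uniquely solvable, and that the optimal control satisfies Pontryagin's principle. The proof rests on four results, each with its own Gronwall argument:
\begin{enumerate}
\item[(a)] solvability of the linearized system, by a Galerkin scheme;
\item[(b)] solvability of the adjoint system, by a second Galerkin scheme;
\item[(c)] Lipschitz dependence of the state on the control;
\item[(d)] Gateaux differentiability of the control-to-state map, with separate estimates for $r=2$ and $r=3$.
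\end{enumerate}
The recent paper \cite{M2} takes the same route for a constrained Navier-Stokes system. Step (d) can be replaced by the implicit function theorem, as is done for a Navier-Stokes problem in \cite{VW}, but this still requires (a). For the three dimensional CBF equations with $r=3$ and $2\beta\mu>1$, Kinra and Cipriano \cite{KC} avoid (d) by means of a family of intermediate adjoint systems. They solve these by regularization and Galerkin approximation, and then pass to the limit. Gautam and Mohan \cite{GM2} obtain a maximum principle for strong solutions, together with a verification theorem.

The purpose of this paper is to prove Mohan's theorem in full with much less machinery. Steps (a) and (d) are removed, and steps (b) and (c) become short consequences of a single estimate (Lemma \ref{lem:energy}). The reason is that the increment of the CBF operator, its linearization and the transpose of its linearization all obey the same one-sided bound. Applied to these three, the estimate gives, respectively, the Lipschitz bound, the existence of the adjoint state (by the Hahn-Banach theorem) and its uniqueness. We then test the equation for the difference of two states against the adjoint state. The nonlinear remainder appears only under an integral sign, where H\"older's inequality shows that it is of second order.

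The devices we combine are classical, and what we contribute is the resulting proof. Obtaining a solution from an a-priori estimate for the transposed operator is the idea of Lions' representation theorem \cite{L}; see also \cite{ACE}. Proofs of the maximum principle through the increment of the cost go back to Rozonoer \cite{R}, and exact increment formulas for semilinear evolution equations are studied in \cite{CPSA}. In shape optimization, Ito, Kunisch and Peichl \cite{IKP} use the adjoint state to avoid differentiating the state. Closest to us, the identity \eqref{increment} below is essentially contained in \cite[Section 5]{M} for $r=3$ and a quadratic control cost. There it is used to derive second order conditions, after the first order conditions have been proved.

Section \ref{sec2} fixes the setting and contains the energy estimate. In Section \ref{sec3}, we state the control problem and solve the adjoint system (Theorem \ref{thm:adjoint}). Section \ref{sec4} contains the main result (Theorem \ref{main}) and its proof. Apart from textbook analysis, the only fact we quote is the solvability of \eqref{cbf}, which is needed to pose the control problem.

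\section{Mathematical Formulation}\label{sec2}

Our notation is close to that of \cite{M}. The letter $C$ denotes constants that may change from line to line.

\subsection{Function spaces}
Write $\LL^q=\rL^q(\mathcal{O};\R^2)$ and $\LL^q(Q)=\rL^q(Q;\R^2)$. Let $\HH$ and $\V$ be the closures of the divergence free fields of class $\rC_0^\infty(\mathcal{O};\R^2)$ in $\LL^2$ and in $\mathrm{H}^1_0(\mathcal{O};\R^2)$, respectively, with $\|\bv\|_{\V}=\|\nabla\bv\|_{\rL^2}$. We have $\V\subset\HH\subset\V'$. The inner product of $\HH$ is $(\cdot,\cdot)$, and the pairing of $\V'$ with $\V$ is $\langle\cdot,\cdot\rangle$. Ladyzhenskaya's inequality \cite[Chapter III, Lemma 3.3]{T} states that
\begin{equation}\label{lady}
\|\bv\|_{\LL^4}^2\le\sqrt2\,\|\bv\|_{\HH}\|\bv\|_{\V},\qquad\bv\in\V .
\end{equation}
We use the spaces
\begin{align*}
\E&=\rL^\infty(0,T;\HH)\cap\rL^2(0,T;\V),&\|\bw\|_{\E}^2&=\|\bw\|^2_{\rL^\infty(0,T;\HH)}+\|\bw\|^2_{\rL^2(0,T;\V)},\\
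\X&=\LL^4(Q)\cap\rL^2(0,T;\V),&\|\bw\|_{\X}&=\|\bw\|_{\LL^4(Q)}+\|\bw\|_{\rL^2(0,T;\V)} .
\end{align*}
By \eqref{lady}, $\E\subset\X$ and $\|\bw\|_{\X}\le2\|\bw\|_{\E}$. The space $\X$ embeds as a closed subspace of $\LL^4(Q)\times\rL^2(0,T;\V)$. Hence it is reflexive, and its dual is
$$\X'=\LL^{4/3}(Q)+\rL^2(0,T;\V'),\qquad\text{with the pairing }\ [\bg,\bw]=\int_0^T\langle\bg(t),\bw(t)\rangle\dd t .$$
Here $\LL^{4/3}$ acts on $\V$ by integration, so $\X'$ is a subspace of $\rL^{4/3}(0,T;\V')$. Finally, let
$$\Y=\{\bw\in\X:\partial_t\bw\in\X'\},$$
where $\partial_t$ is taken in the sense of $\V'$-valued distributions. The next lemma is a standard form of the Lions-Magenes lemma (cf. \cite[Theorem II.1.8]{CV}). We recall its proof for completeness.

\begin{lemma}\label{lem:parts}
We have $\Y\subset\rC([0,T];\HH)$, and for $\bv,\bw\in\Y$ and $t\in[0,T]$,
\begin{equation}\label{parts}
(\bv(t),\bw(t))-(\bv(0),\bw(0))=\int_0^t\big(\langle\partial_t\bv,\bw\rangle+\langle\partial_t\bw,\bv\rangle\big)\dd s .
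\end{equation}
\end{lemma}

\begin{proof}
Extend $\bw\in\Y$ by even reflection at $0$ and $T$, and mollify in time. This gives $\bw_n\in\rC^1([0,T];\V)$ with $\bw_n\to\bw$ in $\X$. Mollifying the two summands of $\partial_t\bw$ separately, we also get $\partial_t\bw_n\to\partial_t\bw$ in $\X'$. For $\bz=\bw_n-\bw_m$ and all $s,t\in[0,T]$,
$$\|\bz(t)\|_{\HH}^2\le\|\bz(s)\|_{\HH}^2+2\|\partial_t\bz\|_{\X'}\|\bz\|_{\X}.$$
Averaging over $s$ shows that $(\bw_n)$ is Cauchy in $\rC([0,T];\HH)$. The identity \eqref{parts} holds for the approximations of $\bv$ and $\bw$, and passes to the limit.
\end{proof}

\subsection{Linear, bilinear and nonlinear operators}
Define $\A\bu\in\V'$ and $\B(\bu,\bv)\in\V'$, for $\bu,\bv\in\V$, by
$$\langle\A\bu,\bw\rangle=\int_{\mathcal{O}}\nabla\bu:\nabla\bw\dd x,\qquad
\langle\B(\bu,\bv),\bw\rangle=b(\bu,\bv,\bw)=\int_{\mathcal{O}}(\bu\cdot\nabla)\bv\cdot\bw\dd x .$$
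Thus $\A\bu=-\Delta\bu$ in $\V'$. As usual,
\begin{equation}\label{b}
b(\bu,\bw,\bw)=0,\qquad|b(\bu,\bv,\bw)|\le\|\bu\|_{\LL^4}\|\bv\|_{\V}\|\bw\|_{\LL^4}.
\end{equation}

The map $c(y)=|y|^{r-1}y$ on $\R^2$ is of class $\rC^1$, and it is the gradient of the convex function $|y|^{r+1}/(r+1)$. So $c$ is monotone, and $c'(y)$ is symmetric and positive semi-definite. For $r=1$ and $r=3$, the map $c$ is a polynomial of degree $r$. For $r=2$, the derivative $c'$ is positively homogeneous of degree one and smooth away from the origin, and hence globally Lipschitz. In all three cases,
\begin{equation}\label{c}
\begin{gathered}
|c(y)|\le(1+|y|)^3,\qquad|c'(y)|\le C(1+|y|)^2,\\
|c(y+z)-c(y)-c'(y)z|\le C(1+|y|+|z|)|z|^2 .
\end{gathered}
\end{equation}
For $\bu,\bw\in\V$, let $\mathcal{C}(\bu)$ and $\mathcal{C}'(\bu)\bw$ be the elements of $\V'$ given by the $\LL^{4/3}$ functions $c(\bu)$ and $c'(\bu)\bw$. Put $\B'(\bu)\bw=\B(\bu,\bw)+\B(\bw,\bu)$ and
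\begin{align*}
\G(\bu)&=\mu\A\bu+\B(\bu,\bu)+\alpha\bu+\beta\mathcal{C}(\bu),\\
\G'(\bu)\bw&=\mu\A\bw+\B'(\bu)\bw+\alpha\bw+\beta\mathcal{C}'(\bu)\bw,\\
\rR(\bu,\bw)&=\G(\bu+\bw)-\G(\bu)-\G'(\bu)\bw\\
&=\B(\bw,\bw)+\beta\big(\mathcal{C}(\bu+\bw)-\mathcal{C}(\bu)-\mathcal{C}'(\bu)\bw\big).
\end{align*}
The transpose of $\G'(\bu):\V\to\V'$ is $\G'(\bu)^*=\mu\A+(\B'(\bu))^*+\alpha\mathrm{I}+\beta\mathcal{C}'(\bu)$.

\begin{lemma}\label{lem:G}
\textup{(i)} Let $\bu,\bw\in\V$, and let $\xi$ be any one of $\G(\bu+\bw)-\G(\bu)$, $\G'(\bu)\bw$ and $\G'(\bu)^*\bw$. Then
$$\langle\xi,\bw\rangle\ge\frac{\mu}{2}\|\bw\|_{\V}^2-\frac1\mu\|\bu\|_{\V}^2\|\bw\|_{\HH}^2 .$$

\textup{(ii)} If $\bu,\bw\in\X$, then $\G(\bu)$, $\G'(\bu)\bw$ and $\G'(\bu)^*\bw$ belong to $\X'$, and
\begin{equation}\label{rem}
\|\rR(\bu,\bw)\|_{\X'}\le C(1+\|\bu\|_{\X}+\|\bw\|_{\X})\|\bw\|_{\X}^2 .
\end{equation}
\end{lemma}

\begin{proof}
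(i) In each case, the terms with $\alpha$ and $\beta$ contribute a non-negative amount, and by \eqref{b} the convective terms contribute $b(\bw,\bu,\bw)$. By \eqref{b} and \eqref{lady},
$$|b(\bw,\bu,\bw)|\le\sqrt2\,\|\bu\|_{\V}\|\bw\|_{\HH}\|\bw\|_{\V}\le\frac\mu2\|\bw\|_{\V}^2+\frac1\mu\|\bu\|_{\V}^2\|\bw\|_{\HH}^2 .$$

(ii) Pair each expression with $\bv\in\X$ and integrate in time. The terms with $\mu$ and $\alpha$ are bounded by the Cauchy-Schwarz inequality. By \eqref{b} and H\"older's inequality in time, each term with $b$ is at most the product of the $\X$-norms of its three arguments. By \eqref{c}, the integrand of each term with $\beta$ is dominated by a product of four functions in $\rL^4(Q)$, one of which is $|\bv|$. For $\rR$, this product is $C(1+|\bu|+|\bw|)\,|\bw|\,|\bw|\,|\bv|$, which gives \eqref{rem}.
\end{proof}

\subsection{Abstract formulation}
Let $\UU$ be a separable Hilbert space and $\D\in\mathcal{L}(\UU,\V')$, with transpose $\D^*\in\mathcal{L}(\V,\UU)$. Fix $\bu_0\in\HH$ and $\bff\in\rL^2(0,T;\V')$. A \emph{weak solution} of \eqref{cbf} with the control $\U\in\rL^2(0,T;\UU)$ is a function $\bu\in\E$ such that
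\begin{equation}\label{state}
\partial_t\bu+\G(\bu)=\bff+\D\U,\qquad\bu(0)=\bu_0 .
\end{equation}
By Lemma \ref{lem:G}(ii), the equation forces $\bu\in\Y$. Lemma \ref{lem:parts} then gives continuity in $\HH$ and the energy equality, so this notion agrees with that of \cite{M}. As in \cite[Theorem 2.6]{M}, we take from the literature (\cite{AO}; see also \cite{GM}) the following fact: \emph{for every $\U\in\rL^2(0,T;\UU)$, the problem \eqref{state} has exactly one weak solution.}

\subsection{The energy estimate}
The following lemma contains the only Gronwall argument of the paper.

\begin{lemma}\label{lem:energy}
Let $\bw\in\Y$, $\xi\in\X'$ and $0\le k\in\rL^1(0,T)$ satisfy
$$\langle\xi(t),\bw(t)\rangle\ge\frac\mu2\|\bw(t)\|_{\V}^2-k(t)\|\bw(t)\|_{\HH}^2\quad\text{for a.e. }t .$$
Then, with $C$ depending only on $\mu$ and $\|k\|_{\rL^1}$,
$$\|\bw\|_{\E}\le C\big(\|\bw(0)\|_{\HH}+\|\partial_t\bw+\xi\|_{\X'}\big).$$
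\end{lemma}

\begin{proof}
Put $\bg=\partial_t\bw+\xi$ and $\rho(t)=\exp(-2\int_0^tk\dd s)$. By Lemma \ref{lem:parts}, the function $\rho\|\bw\|_{\HH}^2$ is absolutely continuous, and
$$\frac{\mathrm{d}}{\mathrm{d}t}\big(\rho\|\bw\|_{\HH}^2\big)+\mu\rho\|\bw\|_{\V}^2\le2\rho\langle\bg,\bw\rangle .$$
Since $\rho(T)\le\rho\le1$, integration over $(0,t)$ gives
$$\rho(T)\Big(\|\bw(t)\|_{\HH}^2+\mu\int_0^t\|\bw\|_{\V}^2\dd s\Big)\le\|\bw(0)\|_{\HH}^2+2[\bg,\mathbf{1}_{(0,t)}\rho\bw]\le\big(\|\bw(0)\|_{\HH}+4\|\bg\|_{\X'}\big)\|\bw\|_{\E}.$$
Take the supremum over $t$ and cancel one factor $\|\bw\|_{\E}$.
\end{proof}

\section{Optimal Control Problem}\label{sec3}

Given $\bu_d\in\rL^2(0,T;\HH)$ and $\bu^f\in\HH$, the cost functional of \cite{M} is
\begin{equation}\label{cost}
\mathscr{J}(\bu,\U)=\frac12\int_0^T\big(\|\bu-\bu_d\|_{\HH}^2+\|\bu\|_{\V}^2\big)\dd t+\int_0^Th(\U)\dd t+\frac12\|\bu(T)-\bu^f\|_{\HH}^2 .
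\end{equation}
The term $\|\bu\|_{\V}^2=\|\nabla\times\bu\|_{\rL^2}^2$ is the enstrophy.

\begin{hypothesis}\label{hyp}
The control cost $h$ is a proper, convex, lower semi-continuous function from $\UU$ to $(-\infty,+\infty]$.
\end{hypothesis}

In \cite{M}, the function $h$ is also assumed to be finite, coercive and of at most quadratic growth. We do not use these conditions.

The admissible class $\mathscr{A}_{\mathrm{ad}}$ consists of the pairs $(\bu,\U)$ in which $\U\in\rL^2(0,T;\UU)$ and $\bu$ is the weak solution of \eqref{state}. An \emph{optimal pair} is a solution of
\begin{equation}\label{P}\tag{P}
\min_{(\bu,\U)\in\mathscr{A}_{\mathrm{ad}}}\mathscr{J}(\bu,\U).
\end{equation}
Since $h$ has a continuous affine minorant, $\mathscr{J}$ is well defined with values in $(-\infty,+\infty]$, and it is finite exactly when $h(\U)\in\rL^1(0,T)$. A constant control $\W$ with $h(\W)<\infty$ has finite cost, and therefore so does every optimal pair.

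\subsection{The adjoint system}
Let $\bu^*\in\X$, $\bg\in\rL^2(0,T;\V')$ and $\bp_T\in\HH$. A \emph{weak solution} of
\begin{equation}\label{adj}
-\partial_t\bp+\G'(\bu^*)^*\bp=\bg,\qquad\bp(T)=\bp_T,
\end{equation}
is a function $\bp\in\E$ that satisfies these two relations. As before, the equation forces $\bp\in\Y$, so $\bp$ is continuous in $\HH$ and satisfies the energy equality.

\begin{theorem}\label{thm:adjoint}
For such data, the system \eqref{adj} has exactly one weak solution $\bp$. It belongs to $\rC([0,T];\HH)\cap\rL^2(0,T;\V)$, and for every $\bw\in\Y$,
\begin{equation}\label{duality}
[\bg,\bw]+(\bp_T,\bw(T))=[\partial_t\bw+\G'(\bu^*)\bw,\bp]+(\bw(0),\bp(0)).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Existence.} Let $\Y_0=\{\bw\in\Y:\bw(0)=\mathbf{0}\}$ and $\Lambda\bw=\partial_t\bw+\G'(\bu^*)\bw$, and let $\ell(\bw)$ be the left hand side of \eqref{duality}. By Lemma \ref{lem:G}, we may apply Lemma \ref{lem:energy} with $\xi=\G'(\bu^*)\bw$ and $k=\|\bu^*\|_{\V}^2/\mu$. This gives
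$$|\ell(\bw)|\le C\|\bw\|_{\E}\le C\|\Lambda\bw\|_{\X'},\qquad\bw\in\Y_0 .$$
So $\Lambda\bw\mapsto\ell(\bw)$ is a well defined bounded linear functional on the subspace $\Lambda\Y_0$ of $\X'$. By the Hahn-Banach theorem and the reflexivity of $\X$, there is $\bp\in\X$ with
\begin{equation}\label{HB}
[\Lambda\bw,\bp]=\ell(\bw),\qquad\bw\in\Y_0 .
\end{equation}
For $\bw=\varphi(t)\bv$, with $\varphi\in\rC_0^\infty(0,T)$ and $\bv\in\V$, this reads
$$\int_0^T\varphi'\,(\bp,\bv)\dd t+\int_0^T\varphi\,\langle\G'(\bu^*)^*\bp,\bv\rangle\dd t=\int_0^T\varphi\,\langle\bg,\bv\rangle\dd t ,$$
which is the differential equation in \eqref{adj}. By Lemma \ref{lem:G}(ii), it follows that $\partial_t\bp\in\X'$, so $\bp\in\Y\subset\rC([0,T];\HH)$. Now \eqref{parts} and the equation yield
\begin{equation}\label{green}
[\bg,\bw]+(\bp(T),\bw(T))=[\Lambda\bw,\bp]+(\bw(0),\bp(0)),\qquad\bw\in\Y .
\end{equation}
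Comparing \eqref{green} with \eqref{HB} for $\bw=t\bv$, $\bv\in\V$, we find $\bp(T)=\bp_T$. Thus $\bp$ is a weak solution, and \eqref{green} is \eqref{duality}.

\emph{Uniqueness.} Let $\bp_1,\bp_2$ be weak solutions. Put $\bw(t)=(\bp_1-\bp_2)(T-t)$ and $\xi(t)=\G'(\bu^*(T-t))^*\bw(t)$. Then $\bw\in\Y_0$ and $\partial_t\bw+\xi=0$. Lemmas \ref{lem:G} and \ref{lem:energy}, with $k(t)=\|\bu^*(T-t)\|_{\V}^2/\mu$, give $\bw=\mathbf{0}$.
\end{proof}

\section{First Order Necessary Conditions of Optimality}\label{sec4}

We can now state the main result, which contains \cite[Theorem 4.1]{M}.

\begin{theorem}\label{main}
Let $r\in\{1,2,3\}$, $\bu_0,\bu^f\in\HH$, $\bff\in\rL^2(0,T;\V')$, $\bu_d\in\rL^2(0,T;\HH)$ and $\D\in\mathcal{L}(\UU,\V')$, and let $h$ satisfy Hypothesis \ref{hyp}. If $(\bu^*,\U^*)$ is an optimal pair for \eqref{P}, then the system
\begin{equation}\label{adjp}
\left\{
\begin{aligned}
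-\partial_t\bp+\mu\A\bp+(\B'(\bu^*))^*\bp+\alpha\bp+\beta\mathcal{C}'(\bu^*)\bp&=\bu^*-\bu_d-\Delta\bu^*\quad\text{in }\V',\\
\bp(T)&=\bu^*(T)-\bu^f
\end{aligned}
\right.
\end{equation}
has a unique weak solution $\bp\in\rC([0,T];\HH)\cap\rL^2(0,T;\V)$, and
\begin{equation}\label{pmp}
-\D^*\bp(t)\in\partial h(\U^*(t))\quad\text{for a.e. }t\in[0,T].
\end{equation}
\end{theorem}

For any admissible pair $(\bu^*,\U^*)$, the system \eqref{adjp} is \eqref{adj} with
$$\bg=\bu^*-\bu_d+\A\bu^*\in\rL^2(0,T;\V'),\qquad\bp_T=\bu^*(T)-\bu^f\in\HH .$$
Let $\bp$ be its solution, given by Theorem \ref{thm:adjoint}. The part of the Hamiltonian that depends on the control is
$$\mathscr{H}(t,\W)=h(\W)+(\D^*\bp(t),\W)_{\UU},\qquad\W\in\UU .$$
By the definition of the subdifferential, \eqref{pmp} means that $\U^*(t)$ minimizes $\mathscr{H}(t,\cdot)$. We first compare the increments of $\mathscr{J}$ and $\mathscr{H}$. Put
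$$q(\bw)=\frac12\int_0^T\big(\|\bw\|_{\HH}^2+\|\bw\|_{\V}^2\big)\dd t+\frac12\|\bw(T)\|_{\HH}^2 .$$

\begin{lemma}\label{lem:increment}
Let $(\bu^*,\U^*)$ and $(\bu,\U)$ be admissible pairs of finite cost, and let $\bw=\bu-\bu^*$. Then
\begin{equation}\label{lip}
\|\bw\|_{\E}\le C\|\U-\U^*\|_{\rL^2(0,T;\UU)},
\end{equation}
with $C$ independent of $(\bu,\U)$, and
\begin{equation}\label{increment}
\mathscr{J}(\bu,\U)-\mathscr{J}(\bu^*,\U^*)=\int_0^T\big(\mathscr{H}(t,\U(t))-\mathscr{H}(t,\U^*(t))\big)\dd t+q(\bw)-[\rR(\bu^*,\bw),\bp].
\end{equation}
\end{lemma}

\begin{proof}
We have $\bw\in\Y$, $\bw(0)=\mathbf{0}$ and
\begin{equation}\label{diff}
\partial_t\bw+\G(\bu^*+\bw)-\G(\bu^*)=\D(\U-\U^*).
\end{equation}
Lemmas \ref{lem:G} and \ref{lem:energy}, with $\xi=\G(\bu^*+\bw)-\G(\bu^*)$ and $k=\|\bu^*\|_{\V}^2/\mu$, give \eqref{lip}. Expanding the squares in \eqref{cost}, we get
$$\mathscr{J}(\bu,\U)-\mathscr{J}(\bu^*,\U^*)=[\bg,\bw]+(\bp_T,\bw(T))+q(\bw)+\int_0^T\big(h(\U)-h(\U^*)\big)\dd t .$$
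By \eqref{duality} and \eqref{diff}, the first two terms on the right add up to $[\D(\U-\U^*)-\rR(\bu^*,\bw),\bp]$. This proves \eqref{increment}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In view of Theorem \ref{thm:adjoint}, only \eqref{pmp} remains to be shown. Fix $\W\in\UU$ with $h(\W)<\infty$. Consider the measurable set
$$S=\{t\in(0,T):\mathscr{H}(t,\W)<\mathscr{H}(t,\U^*(t))\}$$
and the controls $\U=\U^*+\tau\mathbf{1}_S(\W-\U^*)$, $0<\tau\le1$. They have finite cost, since $h$ is convex. By \eqref{lip}, the corresponding differences of states satisfy $\|\bw\|_{\X}\le2\|\bw\|_{\E}\le C\tau$. Since $\bp\in\X$, the bound \eqref{rem} gives
$$q(\bw)+|[\rR(\bu^*,\bw),\bp]|\le C\tau^2,$$
with $C$ independent of $\tau$. Optimality, \eqref{increment} and the convexity of $\mathscr{H}(t,\cdot)$ now yield
$$0\le\tau\int_S\big(\mathscr{H}(t,\W)-\mathscr{H}(t,\U^*(t))\big)\dd t+C\tau^2 .$$
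Dividing by $\tau$ and letting $\tau\downarrow0$, we see that the integral is non-negative. Its integrand is negative on $S$, so $S$ is a null set.

Since $\UU\times\R$ is separable, there is a sequence $(\W_n,h(\W_n))$ that is dense in the graph $\{(\W,h(\W)):h(\W)<\infty\}$. For all $t$ outside a single null set, $\mathscr{H}(t,\U^*(t))\le\mathscr{H}(t,\W_n)$ holds for every $n$. By density, $\mathscr{H}(t,\U^*(t))\le\mathscr{H}(t,\W)$ for these $t$ and every $\W\in\UU$. This is \eqref{pmp}.
\end{proof}

\begin{remark}
The same identity gives two further results of \cite{M}.

1. \emph{Second order conditions.} Let $h=\frac12\|\cdot\|_{\UU}^2$. Then \eqref{pmp} reads $\U^*=-\D^*\bp$, and under this condition the integrand in \eqref{increment} equals $\frac12\|\U-\U^*\|_{\UU}^2$. So an admissible pair $(\bu^*,\U^*)$ is optimal if and only if $\U^*=-\D^*\bp$ and
$$\frac12\int_0^T\|\U-\U^*\|_{\UU}^2\dd t+q(\bw)\ge[\rR(\bu^*,\bw),\bp]\quad\text{for all }(\bu^*+\bw,\U)\in\mathscr{A}_{\mathrm{ad}} .$$
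For $r=3$, we have $\rR(\bu^*,\bw)=\B(\bw,\bw)+\beta\big(2(\bu^*\cdot\bw)\bw+|\bw|^2(\bu^*+\bw)\big)$. This is the criterion, and in essence the argument, of \cite[Theorems 5.1 and 5.3]{M}.

2. \emph{Data assimilation.} Let $\D=0$, let the control be the initial value $\U=\bu(0)\in\HH$, and replace $\int_0^Th(\U)\dd t$ in \eqref{cost} by $\frac12\|\U\|_{\HH}^2$. Now $\bw(0)=\U-\U^*$, and the right hand side of \eqref{diff} vanishes. The proof of Lemma \ref{lem:increment} gives $\|\bw\|_{\E}\le C\|\U-\U^*\|_{\HH}$ and, by \eqref{rem},
$$\mathscr{J}(\bu,\U)-\mathscr{J}(\bu^*,\U^*)=(\U^*+\bp(0),\U-\U^*)+O(\|\U-\U^*\|_{\HH}^2)\quad\text{as }\U\to\U^* .$$
An optimal initial value therefore satisfies $\U^*=-\bp(0)$, which is \cite[Theorem 6.2]{M}.
\end{remark}

\end{document}
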